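\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Monotonic Improvement in Noisy Experimental Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a smooth nonconvex problem with unknown constraints can be driven to Fritz John points from noisy measurements alone, with every experiment feasible and, after a local start-up, no experiment worse than the one before. Up to logarithmic factors, accuracy $\eps$ in $n$ variables under noise $\sigma$ takes $n\eps^{-2}+\sigma^2n^3\eps^{-6}$ experiments, and no method with these guarantees can use fewer. We also determine how the factor $n^3$ falls to $n^2$ when small increases of the cost are tolerated.
\end{abstract}

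\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{THE PRICE OF MONOTONIC IMPROVEMENT}{THE PRICE OF MONOTONIC IMPROVEMENT}

\section{The Noisy Experimental Optimization Problem}

We study the problem
\begin{equation}\label{eq:prob}
\begin{array}{rl}
\mathop{\rm minimize}\limits_{u\in\R^n} & f_0(u)\\
\mbox{subject to} & f_j(u)\le 0,\quad j=1,\dots,m,
\end{array}
\end{equation}
in which the functions are unknown. An \emph{experiment} at $u$ returns the $m+1$ values $f_j(u)$, each corrupted by an independent $N(0,\sigma^2)$ error. Bounds and other known constraints may be listed among the $f_j$. A \emph{method} is any rule, possibly randomized, for choosing the experiments $u_1,u_2,\dots$ from a given $u_0$ and the earlier measurements.

Bunin, Fran\c cois, and Bonvin \cite{BFB} gave conditions under which the experiments stay feasible, lower the cost each time, and end near a Fritz John (FJ) point. Their conditions involve exact values and exact gradients. The companion report \cite{BFB2} adapts them to estimates, proves feasibility, and leaves convergence open. The obstacle is that gradients must themselves be learned from experiments, and the usual perturbation experiments go uphill about half of the time. Can a method learn enough from feasible, improving experiments alone, and how many does it need?

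We make three assumptions, with $\|\cdot\|$ the Euclidean norm and $M,\beta,\kappa,\sigma$ known:
\begin{itemize}
\item[] {\bf A1}: Each gradient $\nabla f_j$, $j=0,\dots,m$, is $M$-Lipschitz on $\R^n$.
\item[] {\bf A2}: $f_j(u_0)\le-\beta<0$ for $j\ge1$, and $\|\nabla f_j(u_0)\|\le\kappa$ for $j\ge0$.
\item[] {\bf A3}: $f_0(u)\ge f_0(u_0)-\Delta$ for all feasible $u$.
\end{itemize}
Neither convexity nor a constraint qualification is assumed. Functions that are $C^2$ near a box, as in \cite{BFB}, satisfy A1 after a cutoff outside the box.

Write $s_j=-f_j$ for the slack of constraint $j\ge1$, and put $s_0\equiv0$. The \emph{FJ error} of a feasible point is
\[
\cE(u)=\min_{\mu\ge0,\ \sum_{j=0}^m\mu_j=1}\ \max\Big\{\Big\|\sum_{j}\mu_j\nabla f_j(u)\Big\|,\ \Big(M\sum_j\mu_js_j(u)\Big)^{1/2}\Big\}.
\]
It is continuous, vanishes exactly at FJ points, and equals $\|\nabla f_0(u)\|$ if $m=0$. A target accuracy $\eps$ defines a length, a cost increment, and a number of steps:
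\[
\rho=\eps/M,\qquad \eta=\eps^2/M,\qquad T=\Delta/\eta .
\]
Given a tolerance $\tau\ge0$, we call a sequence of experiments \emph{reliable} if:
\begin{itemize}
\item every experiment is feasible;
\item there is an index $k_0$ such that $\|u_k-u_0\|\le\rho$ for $k\le k_0$, and
\[
f_0(u_l)\le f_0(u_k)+\tau\quad\mbox{for all } l>k\ge k_0 .
\]
\end{itemize}
Both requirements concern the true values at \emph{all} experiments, including those made to estimate derivatives. The case $\tau=0$ is monotonic improvement. A start-up phase $k\le k_0$ has to be allowed, since the first move is made with no information on slopes.

A run $u_0,\dots,u_N$ \emph{succeeds} if it is reliable and $\cE(u_N)\le\eps$. Let $N^*$ be the least $N$ for which some method succeeds with probability at least $1-\delta$ on every problem satisfying A1--A3 with $\beta=\eta$. The main result of this paper is that, for $0\le\tau\le\eta/\sqrt n$ and up to logarithmic factors, $N^*$ equals
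\begin{equation}\label{eq:Nbar}
\bar N=nT\left(1+\frac{\sigma^2}{(\tau+\eta/n)^2}\right).
\end{equation}
The upper bound (Theorem \ref{thm:upper}) depends only logarithmically on $m$, and the method attaining it is globally convergent. The lower bound holds in every dimension $n\ge2$ if $m\ge1$ (Theorem \ref{thm:walls}), and in high dimension even if $m=0$ (Theorem \ref{thm:valley}). For $\tau=0$, formula (\ref{eq:Nbar}) reads
\begin{equation}\label{eq:cube}
\bar N=nT+\Big(\frac{\sigma}{\Delta}\Big)^2(nT)^3=\frac{nM\Delta}{\eps^2}+\frac{n^3\sigma^2M^3\Delta}{\eps^6}.
\end{equation}
Under noise, monotonic improvement thus costs the \emph{cube} of the number $nT$ of evaluations used by finite-difference descent. A tolerance below $\eta/n$ gains nothing, while a tolerance $\eta/\sqrt n$ removes a full factor $n$ from the noise term.

Section \ref{sec:review} reviews earlier guarantees. Section \ref{sec:model} identifies what must be known about the problem locally, Section \ref{sec:sweep} gives an experimental design that renews this knowledge, and Section \ref{sec:proof} proves that the design is feasible and improving. Global convergence follows in Section \ref{sec:adapt}. Section \ref{sec:info} bounds the information carried by improving experiments, and Section \ref{sec:examples} applies the bound to two examples. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

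\section{Known Algorithms and Guarantees}\label{sec:review}

We group the closest work by the kind of guarantee it gives, and note which of its ideas are used below.

\subsection{Upper Bounds}

With exact gradients, feasible descent goes back to the feasible-direction methods. Our margin $\psi$ is a variant of the subproblem of Topkis and Veinott \cite{TV}, and moving into the descent halfspaces of the cost and of all nearly active constraints is also the mechanism of \cite{BFB}. Dual modifier adaptation \cite{MCB} places successive operating points so that they also serve for gradient estimation. We use that idea, but \cite{MCB} does not give the guarantees sought here. Papini et al.\ \cite{Papini} guarantee improving updates in policy search, where stochastic gradients are available at the current parameter.

For function values, Guo et al.\ \cite{Guo} keep all samples feasible when measurements are exact. Under noise, the log-barrier method of Usmanova et al.\ \cite{LB} keeps all samples feasible and reaches an $\eps$-KKT point in $O(n^2\eps^{-7})$ experiments, assuming a uniform Mangasarian--Fromovitz condition. Usmanova and Levy \cite{UL} obtain $\eps^{-6}$, up to logarithms, for a single constraint and noisy gradients. Without constraints, $O(n^2\eps^{-6})$ noisy values suffice \cite{Akhavan}. None of these results requires every experiment to improve the cost. Our estimator builds on Gaussian smoothing \cite{NS}, and our use of John's contact points was suggested by Barthe's mean-width inequality \cite{Barthe}.

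\subsection{Lower Bounds}

Carmon et al.\ \cite{Carmon} proved that order $T$ derivative evaluations are needed, using a randomly rotated chain. Xia and Yuan \cite{XY} proved that order $nT$ exact values are needed in high dimension, using a chain in which each link becomes visible only near a hidden center. Section \ref{sec:valley} uses both ideas in a different construction. These bounds concern unrestricted methods and so cannot detect a price for monotonicity. Chen \cite{Chen} found such a price in scalar bandit problems, but there it is the decision, rather than its unknown cost, that must be monotone.

The cube in (\ref{eq:cube}) reflects the cube-root rate of isotonic regression. Lemma \ref{lem:cap} combines the staircase net of Kot{\l}owski, Koolen, and Malek \cite{KKM} with the mixture bound on mutual information \cite{YB}.

\section{Sufficient Conditions on a Local Model}\label{sec:model}

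A \emph{scale} is a pair $(\rho',\eta')$ with $M\rho'^2\le\eta'$, and the \emph{$\eps'$-scale} is $(\eps'/M,\eps'^2/M)$. In Sections \ref{sec:model}--\ref{sec:proof}, lengths are measured in units of $\rho'$, and function values, $\sigma$, and $\tau$ in units of $\eta'$. All gradients are then $1$-Lipschitz, although they may be very large.

Near an FJ point the feasible, improving steps form a thin set. Gradients cannot be learned cheaply in the Euclidean norm from such steps, so we ask for accuracy only on a set of the same shape.

\begin{definition}[Step set, margin, and accurate model]
For a feasible $x$, let
\begin{align*}
P(x)&=\{h:\ \|h\|\le1,\ \nabla f_j(x)^Th\le s_j(x)+1,\ j=0,\dots,m\},\\
\psi(x)&=\max_{\|h\|\le1}\ \min_{0\le j\le m}\ [\,s_j(x)-\nabla f_j(x)^Th\,],
\end{align*}
and write $|e|_P=\max_{h\in P}|e^Th|$. A model consists of slopes $a_j\in\R^n$ and slacks $\hat s_j\ge0$, with $\hat s_0=0$. Using these in place of $\nabla f_j(x)$ and $s_j(x)$ defines $\hat P$ and $\hat\psi$. The model is $\theta$-accurate at $x$ if, for all $j$,
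\[
|\hat s_j-s_j(x)|\le\theta\quad\mbox{and}\quad|a_j-\nabla f_j(x)|_{P(x)}\le\theta .
\]
\end{definition}

\begin{lemma}[Properties of the step set and the margin]\label{lem:model}
Let $x$ be feasible.
\begin{itemize}
\item[\rm(i)] In the $\eps'$-scale, the FJ error (in the original units) obeys $\cE(x)\le\eps'\max\{1,\psi(x)\}$.
\item[\rm(ii)] For a $\theta$-accurate model with $\theta\le1/4$, we have $\frac12\hat P\subset P(x)\subset2\hat P$ and $|\hat\psi-\psi(x)|\le3\theta$.
\item[\rm(iii)] If $w\in P(x)$ and $x'=x+w$ is feasible, then $|e|_{P(x')}\le4|e|_{P(x)}$ for all $e$.
\item[\rm(iv)] Passing to the scale $(\rho'/4,\eta'/16)$ makes a $\theta$-accurate model $16\theta$-accurate and multiplies $\psi(x)$ by at least $4$. Passing to $(2\rho',\eta')$ at most doubles the slope errors $|a_j-\nabla f_j(x)|_{P(x)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the minimax theorem, $\psi(x)=\min_\mu[\sum\mu_js_j+\|\sum\mu_j\nabla f_j\|]$, with $\mu$ in the unit simplex. Hence $\cE/\eps'\le\max\{\psi,\sqrt\psi\}$.

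(ii) If $h\in P(x)$, then $a_j^Th\le\hat s_j+1+2\theta$, so $h\in2\hat P$. Now let $h\in\hat P$ and let $t\ge0$ be least with $h\in tP(x)$. If $t>1$, then for some $j$,
\[
t(s_j+1)=\nabla f_j(x)^Th\le s_j+1+\theta+\theta t,
\]
so $t\le(1+\theta)/(1-\theta)\le2$. Both margins are nonnegative, so their maximizers lie in $P(x)$ and $\hat P$, respectively. On these sets the two objectives differ by at most $3\theta$.

(iii) Let $h\in P(x')$. Then $\nabla f_j(x)^Th\le s_j(x')+2$ for all $j$. Also $\nabla f_0(x)^Tw\le1$, and $\nabla f_j(x)^Tw\le s_j(x)-s_j(x')+\frac12$ for $j\ge1$. Thus $h+w\in3P(x)$, and $h=(h+w)-w$ gives the claim.

(iv) In the original units, the first change shrinks $P(x)$, and the second enlarges it to a subset of $2P(x)$. For the margin, use $s_j-\nabla f_j^Th/4\ge(s_j-\nabla f_j^Th)/4$.
\end{proof}

From now on, $\theta=10^{-2}$ and $\alpha=10^{-6}$. The two conditions that the method maintains at its base point $x$ are
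\begin{equation}\label{eq:cond}
\mbox{the model is $\theta$-accurate at $x$},\qquad\hat\psi\ge1 .
\end{equation}

\section{Basic Implementation of the Conditions}\label{sec:sweep}

The model is renewed by a \emph{sweep}: a slow drift along a descent direction, with small random probes added to it. The drift pays for whatever the probes add to the cost and the constraints.

A sweep takes as input a feasible $x$, a $\theta$-accurate model, a confidence parameter $\ell\ge1$, and a direction
\begin{equation}\label{eq:d}
d\in\hat P\quad\mbox{with}\quad a_j^Td\le\hat s_j-1,\quad j=1,\dots,m .
\end{equation}
It is a \emph{descent sweep} if (\ref{eq:cond}) holds and $d$ attains $\hat\psi$, in which case (\ref{eq:d}) is automatic.

Let $\{h_c+Ay:\|y\|\le1\}$, with $A$ symmetric positive definite, be the ellipsoid of largest volume in $\hat P$. Let $p$ minimize $a_0^Th$ over $\hat P$, and put
\[
D=d+\tfrac18(p+h_c),\qquad R=\max\{1,-a_0^Tp\}.
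\]
Then $D\in\frac54\hat P$, and $|a_0^Th|\le R$ on $\hat P$. Let $K$ be the least even integer above $C_0n\ell^2$, for a large absolute constant $C_0$, and set
\[
J=\lceil\log_4n\rceil,\qquad L=2K(J+1),\qquad\Lambda=\min\{1+n\tau,\sqrt n\},
\]
\[
\bar R=\max\{1,R/\Lambda\},\qquad\gamma=\frac{\alpha\Lambda}{200\sqrt\ell\,L}.
\]
Since $\sqrt n\le2^J\le2\sqrt n$ and $L\ge n$,
\begin{equation}\label{eq:gamma}
\gamma\sqrt{2n\ell}\le\gamma2^J\sqrt{2\ell}\le\alpha/8 .
\end{equation}

The sweep visits, in order, the $L$ operating points
\begin{equation}\label{eq:points}
x_i=x+t_iD+\xi_i,\qquad t_i=\alpha(1+i/L),\qquad i=1,\dots,L .
\end{equation}
At each of them it averages $\max\{1,\lceil\sigma^2/\gamma^2\rceil\}$ experiments, so that the remaining noise has variance at most $\gamma^2$. The probes $\xi_i$ are chosen in rounds. Set $b_j:=a_j$, and for $k=0,\dots,J$ do the following.
\begin{enumerate}
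\item Put $H:=4^{-k}A^{-2}+I+b_0b_0^T/\bar R^2$.
\item For $q=1,\dots,K$, draw $z_q\sim N(0,I)$ and put
\[
\lambda_q=2\min\{q,K-q\}/K,\qquad\xi=\gamma\lambda_qH^{-1/2}z_q .
\]
Use $\xi$ and $-\xi$ as the probes of the next two operating points. From the averaged measurements $y_j^+$ and $y_j^-$ obtained there, form
\[
Z_{qj}=y_j^+-y_j^--2b_j^T\xi+(\alpha/L)\,a_j^TD .
\]
\item Update $b_j:=b_j+(\gamma K)^{-1}H^{1/2}\sum_qZ_{qj}z_q$ for $j=0,\dots,m$.
\end{enumerate}
Since $\lambda_K=0$, the last operating point is $x'=x+2\alpha D$. The \emph{new model} has the final slopes $b_j$, and its slacks are the positive parts of the slacks measured at $x'$.

The three terms of $H$ protect, respectively, the constraints, the validity of the linearization, and the monotonicity of the cost. The first term is relaxed from round to round as the slopes improve. The amplitudes $\lambda_q$ rise and fall gradually because, owing to curvature, switching the probes on or off abruptly could shift the cost by more than $\tau$.

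\section{Proof of Accuracy, Feasibility, and Improvement}\label{sec:proof}

We use three standard facts.
\begin{itemize}
\item[(F1)] If the unit ball is the ellipsoid of largest volume in a convex body $B\subset\R^n$, then there are at most $n(n+3)/2$ unit vectors $o_i$ and weights $w_i>0$ with $o_i^Ty\le1$ on $B$, $\sum w_io_i=0$, and $\sum w_io_io_i^T=I$ \cite{John}.
\item[(F2)] If $G$ is $B$-Lipschitz and $z\sim N(0,I)$, then $|G(z)-\E G(z)|\le B\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$, for every $\ell>0$. Moreover, integration by parts gives $\E[G(z)z]=\E\nabla G(z)$.
\item[(F3)] The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. The mean of $K$ independent centered variables of sub-exponential norm at most $B$ exceeds $t\le B$ in modulus with probability at most $2\exp(-cKt^2/B^2)$ \cite[Sections 2.7 and 2.8]{Ver}.
\end{itemize}

It is convenient to truncate the Taylor remainders. For $\|h\|\le4\alpha$ let
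\[
G_j(h)=f_j(x+h)-f_j(x)-\nabla f_j(x)^Th,
\]
and extend $G_j$ to $\R^n$ by composing with the projection onto that ball. Then $G_j$ is $4\alpha$-Lipschitz. We analyze the sweep as if $f_j(x+h)$ were $f_j(x)+\nabla f_j(x)^Th+G_j(h)$ for all $h$. If every coordinate of every $z_q$ is at most $\sqrt{2\ell}$ in modulus, then $\|\xi_i\|\le\alpha$ by (\ref{eq:gamma}) and $H\succeq I$. In that case $\|x_i-x\|\le4\alpha$, and the truncated and true sweeps coincide.

Counting these coordinate bounds, we shall invoke at most $C(m+1)n^3\ell^2$ tail bounds. Each fails with probability at most $2e^{-\ell}$, conditionally on the earlier rounds, provided the bounds of those rounds held. The results of this section therefore hold simultaneously outside an event of probability
\begin{equation}\label{eq:fail}
C(m+1)n^3\ell^2e^{-\ell}.
\end{equation}
We write $g=\nabla f_0(x)$ and $\|h\|_H=(h^THh)^{1/2}$. Since $\hat P$ contains the ellipsoid, Lemma \ref{lem:model}(ii) gives
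\begin{equation}\label{eq:old}
\|A(a_j-\nabla f_j(x))\|\le|a_j-\nabla f_j(x)|_{\hat P}\le2\theta,\qquad|(a_j-\nabla f_j(x))^TD|\le\tfrac52\theta .
\end{equation}

\subsection{Guarantee of Accurate Slopes}

The slopes come first, because the cost fluctuations in each round are controlled by what the previous rounds have learned.

\begin{theorem}[Accuracy of the slopes after a sweep]\label{thm:acc}
In every round, $\|H^{-1/2}g\|\le\bar R+1$. After the last round, $|b_j-\nabla f_j(x)|_{P(x)}\le30\alpha$ for all $j$.
\end{theorem}

\begin{proof}
Let $e_j=\nabla f_j(x)-b_j$ and $H_k=4^{-k}A^{-2}+I+gg^T/\bar R^2$. We show by induction that, at the start of round $k$,
\begin{equation}\label{eq:ind}
\|H_k^{-1/2}e_j\|\le\tfrac12\quad\mbox{for all } j .
\end{equation}
For $k=0$ this follows from (\ref{eq:old}). Assume it for $k$. Then $|\,\|h\|_H-\|h\|_{H_k}|\le|e_0^Th|\le\frac12\|h\|_{H_k}$, so
\begin{equation}\label{eq:equiv}
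\tfrac12\|h\|_{H_k}\le\|h\|_H\le\tfrac32\|h\|_{H_k}.
\end{equation}
By duality, $\|H^{-1/2}e_j\|\le1$. As $\|H^{-1/2}b_0\|\le\bar R$, the first assertion holds in this round.

Fix $j$, and condition on the earlier rounds. The pairs $(Z_{qj},z_q)$, $q=1,\dots,K$, are independent. If $t$ and $t'=t+\alpha/L$ are the two drift times of pair $q$, then
\[
Z_{qj}=2e_j^T\xi+\frac\alpha L(a_j-\nabla f_j(x))^TD+[\,G_j(tD+\xi)-G_j(t'D-\xi)\,]+\mbox{noise}.
\]
The first term is Gaussian with standard deviation at most $2\gamma$, and the second is at most $\alpha/L$ in modulus. The bracket is $8\alpha\gamma$-Lipschitz in $z_q$. By the symmetry of $\xi$, its mean is at most $4\alpha\|D\|\alpha/L$ in modulus. Since $\alpha/L\le200\sqrt\ell\,\gamma$, the variable $Z_{qj}$ has sub-Gaussian norm at most $C\sqrt\ell\,\gamma$.

By (F2), $\E[Z_{qj}z_q]=2\gamma\lambda_qH^{-1/2}(e_j+v_q)$, where $v_q$ is an average of gradients of $G_j$. Because $\sum_q\lambda_q=K/2$, the error after the update is
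\begin{equation}\label{eq:newerr}
e_j'=-v-H^{1/2}\zeta,\qquad\|v\|\le4\alpha,\qquad\zeta=\frac1{\gamma K}\sum_q\big(Z_{qj}z_q-\E[Z_{qj}z_q]\big).
\end{equation}
Let $o$ be a vector with $\|o\|\le1$ that is fixed at the start of the round. By (F3) and $K\ge C_0n\ell^2$,
\begin{equation}\label{eq:zeta}
|o^T\zeta|\le\alpha/\sqrt n
\end{equation}
with probability at least $1-2e^{-\ell}$. The coordinate vectors give $\|\zeta\|\le\alpha$, so $\|H^{-1/2}e_j'\|\le5\alpha$. By (\ref{eq:equiv}) and $H_{k+1}\succeq H_k/4$, we get $\|H_{k+1}^{-1/2}e_j'\|\le15\alpha$. This proves (\ref{eq:ind}).

Now take $k=J$ and apply (F1) to $A^{-1}(\hat P-h_c)$. Each point $y$ of this body satisfies
\[
y=-\sum_iw_i(1-o_i^Ty)\,o_i,
\]
and the coefficients $w_i(1-o_i^Ty)$ are nonnegative with sum $n$. Let $h\in\hat P$. Subtracting the representations that correspond to $h$ and to $0\in\hat P$ gives $A^{-1}h=\sum\pi_io_i$ with $\sum|\pi_i|\le2n$. Therefore
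\[
H^{1/2}h=H^{-1/2}Hh=2^{-J}\sum_i\pi_i\big[2^{-J}H^{-1/2}A^{-1}o_i\big]+H^{-1/2}h+\frac{b_0^Th}{\bar R}\Big[\frac{H^{-1/2}b_0}{\bar R}\Big].
\]
The bracketed vectors have norm at most $1$ and do not depend on $h$, so (\ref{eq:zeta}) applies to them. Further, $|g^Th|\le R+2\theta\le2R$ and $R/\bar R\le\Lambda\le\sqrt n$, so (\ref{eq:equiv}) yields
\[
|b_0^Th|/\bar R\le\|h\|_H\le\tfrac32\big(2^{-J}\cdot2n+1+2\sqrt n\big)\le\tfrac{15}2\sqrt n .
\]
By (\ref{eq:newerr}), $|e_j'^Th|\le4\alpha+2\alpha+\alpha+\frac{15}2\alpha\le15\alpha$ for all $h\in\hat P$. Finally, $P(x)\subset2\hat P$.
\end{proof}

\subsection{Guarantee of Feasible and Improving Experiments}

The term $h_c/8$ in the drift makes room for the probes within the constraints. The term $p/8$ does the same for the cost.

\begin{theorem}[Feasibility of every operating point]\label{thm:feas}
For all $i$ and all $j\ge1$, $f_j(x_i)<-s_j(x)/2$.
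\end{theorem}

\begin{proof}
The ellipsoid lies in $\hat P$, so $a_j^Th_c+\|Aa_j\|\le\hat s_j+1$. Together with (\ref{eq:d}) and $p\in\hat P$, this gives $a_j^TD\le\frac54\hat s_j-\frac34-\frac18\|Aa_j\|$. By (\ref{eq:old}),
\[
\nabla f_j(x)^TD\le\tfrac54s_j(x)-\tfrac12-\tfrac18\|A\nabla f_j(x)\| .
\]
The variable $\nabla f_j(x)^T\xi_i$ is Gaussian with standard deviation at most $\gamma2^J\|A\nabla f_j(x)\|$. By (F2) and (\ref{eq:gamma}), it is at most $\frac\alpha8\|A\nabla f_j(x)\|$ in modulus. Since $\alpha\le t_i\le2\alpha$ and the Taylor remainder is at most $8\alpha^2$,
\[
f_j(x_i)\le-(1-\tfrac52\alpha)s_j(x)-\tfrac12\alpha+8\alpha^2,
\]
which is less than $-s_j(x)/2$.
\end{proof}

\begin{theorem}[Improvement at every operating point]\label{thm:mono}
In a descent sweep, with $x_0=x$,
\[
f_0(x_{i'})<f_0(x_i)+\tau/2\quad(0\le i<i'\le L),\qquad f_0(x')\le f_0(x)-\alpha\hat\psi .
\]
\end{theorem}

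\begin{proof}
Here $a_0^Td\le-\hat\psi\le-1$, $a_0^Tp=-R$, and $a_0^Th_c\le1$. By (\ref{eq:old}),
\[
g^TD\le-\tfrac34\hat\psi-\tfrac18R .
\]
Let $\Gamma_i=\gamma\lambda_qH^{-1/2}$ be the matrix that generates $\xi_i$, and put $\Gamma_0=0$ and $t_0=0$. Define
\[
\phi_i=f_0(x)+t_i\,g^TD+\E_z\,G_0(t_iD+\Gamma_iz),
\]
where the expectation is over a fresh $z\sim N(0,I)$ only. We have $\|\Gamma_{i+1}-\Gamma_i\|\le2\gamma/K$. This also holds between rounds, because $\lambda_K=0$. Since $t_{i+1}-t_i\ge\alpha/L\ge8\gamma\sqrt n/K$,
\begin{equation}\label{eq:drift}
\begin{aligned}
\phi_{i+1}-\phi_i&\le(t_{i+1}-t_i)(g^TD+5\alpha)+8\alpha\gamma\sqrt n/K\\
&\le-(t_{i+1}-t_i)\big(\tfrac12\hat\psi+\tfrac18R\big).
\end{aligned}
\end{equation}
As $\phi_0=f_0(x)$ and $\phi_L=f_0(x')$, summing proves the second claim.

By Theorem \ref{thm:acc}, $f_0(x_i)$ is a function of $z_q$ with Lipschitz constant at most $\gamma(\bar R+1+4\alpha)\le3\gamma\bar R$. Its conditional mean is $\phi_i$. Hence (F2) gives
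\[
|f_0(x_i)-\phi_i|\le3\gamma\bar R\sqrt{2\ell}\le\frac{\alpha\max\{\Lambda,R\}}{40L}\le\frac{\alpha(R+n\tau)}{40L}.
\]
Combining this with (\ref{eq:drift}), we find for $i<i'$ that
\[
f_0(x_{i'})-f_0(x_i)\le-\frac\alpha L\Big(\frac12+\frac R8\Big)+\frac{\alpha(R+n\tau)}{20L},
\]
which is less than $\tau/2$.
\end{proof}

\begin{corollary}[Renewal of the conditions]\label{cor:renew}
After a descent sweep, the new model is $\theta$-accurate at $x'$. If it has $\hat\psi<1$, then both conditions (\ref{eq:cond}) hold at $x'$ in the scale $(\rho'/4,\eta'/16)$.
\end{corollary}

\begin{proof}
The step $2\alpha D$ lies in $P(x)$ and has length at most $\frac52\alpha$. By Theorem \ref{thm:acc} and Lemma \ref{lem:model}(iii), $|b_j-\nabla f_j(x')|_{P(x')}\le123\alpha$. The measured slacks have errors at most $\gamma\sqrt{2\ell}\le\alpha$. The new model is thus $123\alpha$-accurate, and $16\cdot123\alpha\le\theta$.

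By Theorem \ref{thm:feas}, $s_j(x')\ge s_j(x)/2$. So for all $j\ge0$,
\[
s_j(x')-\tfrac12\nabla f_j(x')^Td\ge\tfrac12[s_j(x)-\nabla f_j(x)^Td]-2\alpha\ge\tfrac12(1-3\theta)-2\alpha,
\]
and $\psi(x')\ge2/5$. By Lemma \ref{lem:model}(iv) and (ii), in the smaller scale the model is $\theta$-accurate and has $\hat\psi\ge8/5-3\theta\ge1$.
\end{proof}

The method therefore never runs out of certified descent directions. When the margin becomes too small for the current scale, it is large enough for the next one.

\section{An Adaptive Choice of Scale}\label{sec:adapt}

Choose $\eps$ with $\eta=\eps^2/M\le\beta$, and set $\eps':=\eps/2$. The $i$th sweep of the run uses $\ell=C\log(2(m+1)ni/\delta)$, with $C$ large enough that (\ref{eq:fail}) is at most $\delta/(4i^2)$.

\vspace{2mm}\noindent{\bf Start-up -- With $u_0$ as the Base Point}
\begin{enumerate}
\item Take $\eps'^2/M$ as the unit of value, so that $s_j(u_0)\ge1$ for $j\ge1$. Estimate these slacks by averaging $\lceil C(1+\sigma^2)\ell\rceil$ experiments at $u_0$, where $\ell$ belongs to the next sweep. Raise any estimate below $1$ to $1$.
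\item Let $I_0\ge1$ be the least integer with $2^{I_0}\ge\kappa/(\theta\eps')$. Take $2^{-I_0}\eps'/M$ as the unit of length and set $a_j:=0$. Repeat $I_0$ times: sweep from $u_0$ with $d=0$, set $a_j:=b_j$, and double the unit of length.
\item Make an experiment at $x:=u_0$. If $\hat\psi<1$, \emph{report} $x$, set $\eps':=\eps'/4$, and return to Step 1.
\end{enumerate}
\noindent{\bf Descent -- Repeated Indefinitely}
\begin{enumerate}\setcounter{enumi}{3}
\item Make a descent sweep from $x$ in the $\eps'$-scale. Set $x:=x'$ and adopt the new model.
\item If $\hat\psi<1$, \emph{report} $x$ and set $\eps':=\eps'/4$. Return to Step 4.
\end{enumerate}
\vspace{2mm}

\begin{theorem}[Global convergence and an upper bound on the number of experiments]\label{thm:upper}
Let A1--A3 hold, and let $\sigma,\tau\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, all of the following are true.
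\begin{itemize}
\item[\rm(a)] Every experiment is strictly feasible, and every limit point of the experiments is an FJ point.
\item[\rm(b)] If $u_0$ is not an FJ point, the start-up ends and the whole infinite sequence is reliable. For $\tau=0$, each change of operating point after the start-up strictly lowers the cost.
\item[\rm(c)] The run stopped at the first report succeeds. If $\tau\le\eta/\sqrt n$ and $T\ge1$, its length is at most
\[
C\,\bar N\,I_0\,\log^{10}\frac{2(m+1)n(T+I_0)}{\delta},\qquad I_0\le C\log(2+\kappa/\eps).
\]
\end{itemize}
In particular, $N^*$ obeys the bound in {\rm(c)}.
\end{theorem}

\begin{proof}
The failure probabilities of all sweeps and of all slack estimates in Step 1 sum to at most $2\sum_i\delta/(4i^2)<\delta$. Assume that no failure occurs.

In the first unit of length of Step 2, the gradients at $u_0$ have norm at most $\theta$. So the initial model is $\theta$-accurate, and $d=0$ satisfies (\ref{eq:d}). After each sweep and doubling, the slope errors are at most $60\alpha\le\theta$, by Theorem \ref{thm:acc} and Lemma \ref{lem:model}(iv). Step 3 is thus reached with a $\theta$-accurate model in the $\eps'$-scale, and all start-up experiments lie within $\rho$ of $u_0$. By Corollary \ref{cor:renew}, (\ref{eq:cond}) holds whenever Step 4 begins. By Lemma \ref{lem:model}(i) and (ii), every reported point satisfies
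\begin{equation}\label{eq:report}
\cE(x)\le2\eps'.
\end{equation}

Feasibility follows from Theorem \ref{thm:feas}. By Theorem \ref{thm:mono}, the costs of the base points decrease, and within one descent sweep the cost rises by at most $\tau/2$. Two descent experiments are connected through at most two partial sweeps, so the cost rises by at most $\tau$ between them. For $\tau=0$ the same theorem gives strict decrease. If the start-up never ends, then $u_k\to u_0$, and $\cE(u_0)=0$ by (\ref{eq:report}). This proves (b), and also (a) in that case.

Suppose that the start-up ends. In the original units, a descent sweep lowers the cost by at least $\alpha\hat\psi\eps'^2/M$. By A3 each scale is used finitely often, so there are infinitely many reports and $\eps'\to0$. Any limit point $u^*$ of the experiments is then a limit point of the base points. Suppose that $\cE\ge\cE_0>0$ at all feasible points within distance $2r$ of $u^*$, for some $r>0$. For small $\eps'$, Lemma \ref{lem:model} gives $\hat\psi\ge\cE_0/(2\eps')$ at base points in that ball. A sweep moves the base point by at most $\frac52\alpha\eps'/M$, so from such a point it lowers the cost by at least $\cE_0/5$ times the distance moved. The base points come within $r$ of $u^*$ infinitely often, and by (\ref{eq:report}) they leave the ball of radius $2r$ infinitely often. Each such passage lowers the cost by at least $\cE_0r/5$, contradicting A3. Hence $\cE(u^*)=0$.

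The first report has $\cE(x)\le\eps$ and comes after at most $I_0+4T/\alpha$ sweeps. Each sweep has $L\le Cn\ell^3$ operating points. In the original units, $\gamma$ is at least
\[
c\,\ell^{-7/2}\min\Big\{\frac{\eta}{4n}+\tau,\ \frac{\eta}{4\sqrt n}\Big\}\ge\frac c8\,\ell^{-7/2}\Big(\tau+\frac\eta n\Big).
\]
A sweep therefore takes at most $C\ell^{10}\bar N/T$ experiments, and so does Step 1. This proves (c).
\end{proof}

\section{The Information Carried by Improving Experiments}\label{sec:info}

We turn to lower bounds, with $\sigma>0$. A nearly monotone sequence of costs is easy to predict, so measuring it reveals little. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

\begin{lemma}[Information in noisy measurements of a nearly monotone sequence]\label{lem:cap}
Let $V$, $\omega$, and the $N(0,\sigma^2)$ variables $w_1,\dots,w_N$ be independent. Let $Y_k=X_k+w_k$, where $X_k$ is a function of $(V,\omega,Y_1,\dots,Y_{k-1})$. Suppose that the $X_k$ always lie in a fixed interval of length $B$ and satisfy $X_l\le X_k+\tau$ for $l>k$. Then, for every $\nu>0$,
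\[
I(V;\omega,Y)\le\min\Big\{\frac B\nu\log(N+1)+\frac{N(\tau+\nu)^2}{2\sigma^2},\ \ \frac N2\log\Big(1+\frac{B^2}{\sigma^2}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on $\omega$, and let the interval be $[0,B]$. The second bound follows from the chain rule, since each $Y_k$ has variance at most $B^2+\sigma^2$.

There are at most $(N+1)^{B/\nu}$ nonincreasing sequences of length $N$ with values in $\nu\mathbb Z\cap[0,B]$. Let $\bar p$ be the uniform mixture of the Gaussian densities with covariance $\sigma^2I$ centered at these sequences. Let $p_V$ be the density of $Y$ given $V$. Then $I(V;Y)\le\E\log(p_V(Y)/\bar p(Y))$.

Let $\bar X_k$ be $\min_{i\le k}X_i$ rounded down to a multiple of $\nu$. Then $\bar X$ is one of the sequences above, and $0\le X_k-\bar X_k\le\tau+\nu$. Keeping only its term in the mixture gives
\[
\log\frac{p_V(Y)}{\bar p(Y)}\le\frac B\nu\log(N+1)+\sum_k\frac{(X_k-\bar X_k)^2+2w_k(X_k-\bar X_k)}{2\sigma^2}.
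\]
Since $w_k$ is independent of $X_k-\bar X_k$, taking expectations proves the first bound.
\end{proof}

For $\tau=0$, the best $\nu$ gives a bound of order $(NB^2/\sigma^2)^{1/3}$, up to logarithms. We shall show that a successful run must reveal information of order $nT$, which explains (\ref{eq:cube}).

Replacing each $f_j(u)$ by $af_j(u/b)$ multiplies $M$ by $a/b^2$, multiplies $\eps$, $\kappa$, and $\cE$ by $a/b$, and multiplies $\eta$, $\Delta$, $\sigma$, and $\tau$ by $a$. It changes neither $N^*$ nor $\bar N$. We may therefore take $u_0=0$, let $M$ be a large absolute constant, and let $\eps$ be a small one. Then $\rho,\eta,\tau\le\theta$, and $T$ is a constant multiple of $\Delta$.

\begin{corollary}[From information to experiments]\label{cor:info}
Let $\Delta\ge1$, and let a random $V$ index a family of problems with the same constraints. Suppose that their costs are at least $-\Delta$ on the feasible set, and that on the ball $\|u\|\le\rho$ they coincide and are at most $1$. For every method there is a random sequence $\tilde u=(\tilde u_0,\dots,\tilde u_N)$, equal to its run whenever that run is reliable, such that
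\begin{equation}\label{eq:lower}
I(V;\tilde u)\ge c_1n\Delta\quad\Longrightarrow\quad N\ge\frac{c_2\,\bar N}{\log^2(2+\bar N+\Delta/\sigma)},
\end{equation}
where $c_2>0$ depends only on $c_1>0$.
\end{corollary}

\begin{proof}
Let $k_1$ be the last index before the run first leaves the ball. A reliable run satisfies the monotonicity requirement from $k_1$ on. Let $\omega$ consist of the randomness of the method, all constraint noise, and a separate noise sequence used for the cost up to index $k_1$. Then $\omega$ is independent of $V$ and determines the run up to $k_1$.

Define $\tilde u$ by running the method with one change. Consider the first experiment after $k_1$ that is infeasible or violates the monotonicity requirement counted from $k_1$. From that experiment on, replace the true cost by $-\Delta$ before the noise is added. The costs after $k_1$, padded with $-\Delta$ to length $N$, lie in $[-\Delta,2]$ and satisfy the hypotheses of Lemma \ref{lem:cap}. Moreover, $\tilde u$ is a function of $(\omega,Y)$.

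If $I(V;\tilde u)\ge c_1n\Delta$, apply the lemma with $B=\Delta+2$ and $\nu=2B\log(N+1)/(c_1n\Delta)$. Up to constants depending on $c_1$, it gives
\[
N\log^2(N+1)\gtrsim\frac{n\Delta\sigma^2}{(\tau+1/n)^2},\qquad N\log(2+\Delta/\sigma)\gtrsim n\Delta .
\]
We may assume that $N\le\bar N$. Adding the two inequalities then proves (\ref{eq:lower}).
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

We construct two families on which a successful run reveals information of order $nT$. In both, we assume that
\begin{equation}\label{eq:regime}
n\ge2,\qquad T\ge C,\qquad\kappa\ge C\eps,\qquad0\le\tau\le\eta/\sqrt n,\qquad\delta\le1/50 .
\end{equation}
We use the fact that a uniform unit vector $v$ in $\R^k$ satisfies
\begin{equation}\label{eq:sphere}
\E\exp(v^Ty)\le\exp\Big(\frac{\|y\|^2}{2k}\Big),\qquad\Pr(v^Ty\ge t)\le\exp\Big(-\frac{kt^2}{2\|y\|^2}\Big)\quad(t\ge0).
\end{equation}

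\subsection{Passing a Sequence of Walls in a Known Cylinder}

The first cost has order $T$ walls, each with an opening in a hidden direction. A reliable method cannot climb over a wall. Nor can it often jump across one, because the cost might turn upward at any point.

\begin{theorem}[Lower bound in every dimension]\label{thm:walls}
If (\ref{eq:regime}) holds and $m\ge1$, then
\[
N^*\ge c\,\bar N/\log^2(2+\bar N+\Delta/\sigma).
\]
\end{theorem}

\begin{proof}
Write $u=(x,y)\in\R\times\R^{n-1}$ and $S=\lfloor\Delta\rfloor-2\ge400$. Let every constraint function equal $f_1=\|y\|^2-1$. Fix a smooth $b:\R\to[0,20]$ that is supported in $[\frac14,1]$ and equals $20$ on $[\frac12,\frac34]$. Fix a smooth, compactly supported $\iota$ that is the identity on $[-1,1]$. For unit vectors $V=(v_1,\dots,v_S)$ in $\R^{n-1}$ and $a\in[1,S+1]$, put
\[
F_{V,a}(x,y)=-x+\sum_{t=1}^Sb(x-t)\big(1-\iota(v_t^Ty)\big)+3000\max\{x-a,0\}^2 .
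\]
All these problems satisfy A1--A3 with absolute constants $M$ and $\kappa$. Draw the $v_t$ independently and uniformly, and take $f_0=F_{V,S+1}$. This family meets the hypotheses of Corollary \ref{cor:info}. Consider a method that succeeds with probability at least $1-\delta$ on every problem.

\emph{A successful run ends at $x>S+1$.} Since $b'=0$ wherever $b=0$, compactness gives a constant $C_1$ with $b'\le\frac18+C_1b$. Let $(x,y)$ be feasible with $x\le S+1$. Choose $t\in\{1,\dots,S\}$ with $x\in[t,t+1]$, or $t=1$ if $x<1$. For $h=(1,\ C_1(v_t-y)-y/80)$, and with $b,b'$ evaluated at $x-t$,
\begin{align*}
\nabla f_0^Th&=-1+(b'-C_1b)(1-v_t^Ty)+b\,v_t^Ty/80\le-\tfrac12,\\
\nabla f_1^Th&=2C_1(v_t^Ty-\|y\|^2)-\|y\|^2/40\le(C_1+1)s_1-\tfrac1{40}.
\end{align*}
Averaging with the multipliers that attain $\cE$ gives $-\cE\|h\|\le(C_1+1)\cE^2/M-\frac1{40}$. Hence $\cE\ge c$, and we take $\eps<c$.

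\emph{The run seldom jumps.} Let $x_k$ now denote the first coordinate of $u_k$, and let $\bar x_k=\max_{i\le k}x_i$. Call $[\bar x_k,x_{k+1}]$ a \emph{jump} if $l=x_{k+1}-\bar x_k\ge\frac14$. Suppose that $a\in[1,S+1]$ lies in the left half of a jump. With the same randomness and noise, the runs on $f_0$ and on $F_{V,a}$ coincide through $u_{k+1}$. We claim that the run on $F_{V,a}$ is not reliable.

We may assume that $u_0,\dots,u_{k+1}$ are feasible. Since $u_{k+1}$ is outside the start-up ball, $k\ge k_1$, with $k_1$ as in the proof of Corollary \ref{cor:info}. Some experiment with index in $[k_1,k]$ has cost at most $-\bar x_k+40$: take the one attaining $\bar x_k$, or $u_{k_1}$ if $\bar x_k\le\rho$. On the other hand,
\[
F_{V,a}(u_{k+1})\ge-\bar x_k-l+750\,l^2>-\bar x_k+41,
\]
which proves the claim.

So each $a\in[1,S+1]$ lies in the left half of a jump with probability at most $\delta$. Jumps have disjoint interiors and lie in $[0,\infty)$. By Fubini's theorem, the expected length that they cover in $[0,S+1]$ is at most $2(1+\delta S)$.

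\emph{The run finds most openings.} Consider the $2S$ disjoint zones $[t,t+\frac14]$ and $[t+\frac12,t+\frac34]$. A zone is \emph{skipped} if the first experiment that reaches or passes its left end lies beyond its right end. A skipped zone is contained in a jump, so at most $8+8\delta S$ zones are skipped on average. Call $t$ \emph{good} if the run succeeds and neither zone of $t$ is skipped. The expected number of indices that are not good is at most $8+9\delta S\le S/5$.

If $t$ is good, the first experiment with $x\ge t$ has cost at most $-t$. The first experiment with $x\ge t+\frac12$ comes later and has cost at least $-t-\frac34+20(1-v_t^Ty)$. Reliability forces $v_t^Ty\ge0.9$ there.

Let $\hat y_t$ be the $y$-part of the first point of $\tilde u$ with $x\ge t+\frac12$, projected onto the unit ball, and let $\hat y_t=0$ if there is no such point. Then
\[
\sum_t\E[v_t^T\hat y_t]\ge0.9\cdot\tfrac45S-\tfrac15S\ge S/2 .
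\]
By (\ref{eq:sphere}) and the variational formula for relative entropy,
\[
\lambda\,\E[v_t^T\hat y_t]\le I(v_t;\tilde u)+\frac{\lambda^2}{2(n-1)}\quad\mbox{for all }\lambda\in\R .
\]
Optimizing $\lambda$ and using the independence of the $v_t$, we obtain
\[
I(V;\tilde u)\ge\sum_tI(v_t;\tilde u)\ge\frac{n-1}2\sum_t\big(\E[v_t^T\hat y_t]\big)^2\ge\frac{(n-1)S}8 .
\]
Corollary \ref{cor:info} completes the proof.
\end{proof}

\subsection{Following a Hidden Valley Without Constraints}\label{sec:valley}

The previous example has a narrow feasible set. The next one shows that monotonic improvement alone already forces the same cost.

\begin{theorem}[Lower bound without constraints]\label{thm:valley}
If (\ref{eq:regime}) holds and $n\ge CT\log\bar N$, then the conclusion of Theorem \ref{thm:walls} also holds for $m=0$.
\end{theorem}

\begin{proof}
Let $S=\lfloor\Delta\rfloor-1\le n/2$. Let $V$ have orthonormal columns $v_1,\dots,v_S$, with $v_1$ fixed and the others uniformly random. Put
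\[
p_t=v_1+\dots+v_t,\qquad z_t=v_t^Tu,\qquad y_t=u-p_{t-1}-z_tv_t,
\]
with $p_0=0$. On $Q=\{q:1\ge q_1\ge\dots\ge q_S\ge0\}$ define $U$, and from it $\Phi$, by
\[
U(q)=\sum_{t=1}^S(12\theta q_t-q_t^2)+2\sum_{t=1}^{S-1}q_{t+1}(1-q_t),\qquad\Phi(u)=\min_{q\in Q}\big[U(q)+6\|u-Vq\|^2\big].
\]
Since $\nabla^2U\succeq-6I$, the bracket is $6$-strongly convex in $q$. Its minimizer $q(u)$ is therefore $2$-Lipschitz, and $\nabla\Phi(u)=12(u-Vq(u))$ is $36$-Lipschitz. With $q_0=1$ and $q_{S+1}=0$,
\begin{equation}\label{eq:dU}
\partial_tU=12\theta-2q_t-2q_{t+1}+2(1-q_{t-1}).
\end{equation}

\emph{Small gradients occur only near the path $p_0,p_1,\dots,p_S$.} Suppose that $q=q(u)$ has at least two coordinates in $(0,1)$. Let $s$ be the first and $r$ the last. Raising $q_s$ and lowering $q_r$ is a feasible direction in $Q$, so optimality and (\ref{eq:dU}) give
\[
\nabla\Phi(u)^T(v_s-v_r)\le\partial_sU-\partial_rU=-2-2(q_s-q_{r-1})-2(q_{s+1}-q_r)\le-2 .
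\]
Hence $\|\nabla\Phi(u)\|\le\theta$ implies that $Vq(u)$ lies on a segment $[p_{t-1},p_t]$ and that $u$ is within $\theta/12$ of it.

Next suppose that $\|y_t\|\le\theta$. By (\ref{eq:dU}), the optimality conditions hold at a point of the form $q=(1,\dots,1,q_t,0,\dots,0)$. Therefore
\begin{equation}\label{eq:tube}
\Phi(u)=(t-1)(12\theta-1)+6\|y_t\|^2+W(z_t),
\end{equation}
where $W(z)=\min_{0\le q\le1}[12\theta q-q^2+6(z-q)^2]$. Explicitly, $W'(z)=12z$ for $z\le\theta$, and $W'(z)=\max\{0.144-2.4z,\ 12(z-1)\}$ for $z\ge\theta$.

\emph{Removing the stationary points on the path.} Choose a smooth $\chi:\R\to[0,1]$, supported in $[-\theta,\frac12]$, with $\chi'\ge0$ on $[-\theta,0.3]$, $\chi'\ge0.2$ on $[0,0.06]$, and $\chi'\ge-0.3$ everywhere. Then $W'-\chi'\le-c$ on $[-\theta,\frac12]$. Choose a smooth nonincreasing $\pi$ that equals $1$ on $[0,\theta^2/4]$ and $0$ on $[\theta^2,\infty)$. Set
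\[
f_0(u)=\Phi(u)-\sum_{t=1}^S\chi(z_t)\,\pi(\|y_t\|^2).
\]
The $t$th term of the sum is supported in $\Omega_t=\{\|y_t\|\le\theta,\ -\theta\le z_t\le\frac12\}$, and these sets are disjoint. So A1 and A2 hold with absolute constants. Also $f_0(0)\le0$ and
\begin{equation}\label{eq:coercive}
f_0(u)\ge6\,{\rm dist}(u,VQ)^2-S-1,
\end{equation}
which gives A3.

We claim that $\|\nabla f_0(u)\|\ge c$ whenever $z_S\le\frac12$. On $\Omega_t$, (\ref{eq:tube}) and $\pi'\le0$ show that the component of $\nabla f_0$ orthogonal to $v_t$ has norm at least $12\|y_t\|$. If $\|y_t\|\le\theta/2$, the component along $v_t$ is $W'-\chi'\le-c$. Now let $u$ lie outside all $\Omega_t$, with $\|\nabla f_0(u)\|=\|\nabla\Phi(u)\|\le\theta$. Then $u$ is within $\theta/12$ of some $[p_{t-1},p_t]$, and $u\notin\Omega_t$ forces $z_t>\frac12$. Since $|W'(z_t)|\le\theta$, we get $\|u-p_t\|\le\theta/6$. This puts $u$ in $\Omega_{t+1}$ unless $t=S$, which proves the claim. We take $\eps<c$.

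\emph{A successful run visits the corners.} For $t<S$, let $F_t$ be the function built in the same way from $v_1,\dots,v_t$ only. Then
\begin{equation}\label{eq:hide}
f_0(u)=F_t(u)\quad\mbox{if } \|u-p_t\|>2\theta\mbox{ and }z_r\le\theta\mbox{ for all }r>t .
\end{equation}
Indeed, such a point lies in no $\Omega_r$ with $r>t$. Moreover, the terms involving $q_{t+1},\dots,q_S$ in the definition of $\Phi$ sum to at least $\sum_{r>t}[12(\theta-z_r)q_r+5q_r^2]\ge0$, so these coordinates may be set to zero. In particular, $f_0=F_1\le1$ on the start-up ball, and Corollary \ref{cor:info} applies.

Assume that $N\le\bar N$, and fix $t<S$. Run the method on $F_t$ with the same randomness and noise as on $f_0$. Given $v_1,\dots,v_t$, this run is independent of the remaining columns. By (\ref{eq:sphere}), outside an event of probability
\[
(N+1)S\exp\big(-n\theta^2/(16S)\big)\le1/10,
\]
all of its experiments of norm at most $2\sqrt S$ have $z_r\le\theta$ for every $r>t$.

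A successful run on $f_0$ has costs at most $2$, so by (\ref{eq:coercive}) it stays in the ball of radius $2\sqrt S$. Suppose that it never comes within $2\theta$ of $p_t$. Outside the event above, (\ref{eq:hide}) and induction show that it coincides with the run on $F_t$. It then ends with $z_S\le\theta$, which contradicts success. Thus, with probability at least $3/4$, some point of $\tilde u$ is within $2\theta$ of $p_t=p_{t-1}+v_t$.

Let $2\le t<S$. If $v_t$ were independent of $\tilde u$ given $v_1,\dots,v_{t-1}$, then (\ref{eq:sphere}) would bound the probability of that event by $(N+1)e^{-n/16}\le e^{-n/32}$. The data-processing inequality therefore gives
\[
I(v_t;\tilde u\mid v_1,\dots,v_{t-1})\ge\frac34\cdot\frac n{32}-\log2\ge cn .
\]
By the chain rule, $I(V;\tilde u)\ge cn(S-2)$, and Corollary \ref{cor:info} completes the proof.
\end{proof}

\section{Concluding Remarks}

Feasibility at every experiment, monotonic improvement, and global convergence to FJ points can all be obtained from noisy function values, without a constraint qualification. Formula (\ref{eq:Nbar}) gives the number of experiments that this requires, up to logarithmic factors. When the noise term dominates, monotonic improvement costs a factor $n$ more than a tolerance of $\eta/\sqrt n$ does. This loss comes from the limited information in a monotone sequence, so no choice of design can avoid it.

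The results have the following limits.
\begin{itemize}
\item The conditions of \cite{BFB} need exact values, exact gradients, and Lipschitz constants. The first two are dispensed with here, but $M$ and $\kappa$, as well as $\beta$ and $\sigma$, must still be known.
\item The constants and logarithmic factors in Theorem \ref{thm:upper} were chosen for ease of proof, and the scheme has not been tuned for practical use.
\item Theorem \ref{thm:walls} relies on the complementarity tolerance $\eps^2/M$ in the definition of $\cE$. Theorem \ref{thm:valley} does not, but it needs high dimension. Whether (\ref{eq:Nbar}) is sharp for unconstrained problems with $T$ much larger than $n$ is not settled here.
\end{itemize}

\end{document}
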